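\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[itemize]{label=-}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_s}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When does attention perform PCA?\\ A sharp threshold at head dimension $2\ln L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one softmax attention head trained to reconstruct very long Gaussian prompts is known to learn the leading principal component. We determine how far this behavior extends for heads of dimension $k$ and prompts of finite length $L$. The answer is a sharp threshold at $k=2\ln L$.

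For every covariance matrix, the smallest risk of a head of dimension $k$ equals the rank-$k$ PCA error times $\P(\chi^2_k\le 2\ln L)$, up to a vanishing fraction of the total variance. Training undergoes the same transition. If the condition number is bounded and $L$ is at least polynomial in the dimension, gradient flow on a tied head converges from almost every initialization. Below the threshold, the limit spans exactly the $k$-dimensional principal subspace and the layer outputs the PCA projection. Above it, each token attends to itself and the risk vanishes.

Finally, a strongly spiked covariance can trap gradient flow at the PCA error even above the threshold.
\end{abstract}

\section{Introduction}

In an attention layer \citep{vaswani}, tokens are compared through queries and keys whose dimension is usually much smaller than that of the embedding. For linear autoencoders, the effect of such a bottleneck is classical: minimizing the reconstruction error amounts to principal component analysis \citep[PCA;][]{baldi}. It is natural to ask whether the same is true of attention.

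\citet{msb} gave a first positive answer. They train a rank-one softmax head to reconstruct i.i.d.\ Gaussian tokens, and prove that its parameter aligns with the leading eigenvector of the covariance as the prompt length tends to infinity. Further components are extracted one at a time by projecting out the previous ones. Their argument perturbs the infinite-prompt limit, in which softmax attention is linear \citep{boursier}. The accuracy of this limit was studied by \citet{bohbot}, and \citet{yang} obtained its sharp Gaussian rates in fixed dimension. In a related model, \citet{truong} shows that one trained query recovers a planted direction. These works leave open what a head of dimension $k$ learns when $k$ is allowed to grow with the prompt length $L$.

The theory of associative memories suggests a different outcome. Attention can retrieve one pattern among exponentially many \citep{ramsauer}. For fixed isotropic scores, \citet{lm} used the random energy model of \citet{derrida} to find that a typical pattern among $e^{\alpha k}$ Gaussian patterns in $\R^k$ can be retrieved when $\alpha<1/2$. A token that retrieves itself is reconstructed perfectly, whatever the ambient dimension.

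We show that these two behaviors describe both the optimal head and the trained head. The constant in the threshold $k=2\ln L$ is the retrieval capacity of \citet{lm}. What is new is that no choice of queries and keys improves on it, that PCA is optimal all the way up to it, and that gradient flow finds the right solution on each side.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The optimal risk.} We compute the smallest risk of a head with arbitrary queries and keys, uniformly over the dimension, the head dimension and the covariance. The formula includes the critical window. A value matrix or a nonlinear decoder can gain at most one more eigenvalue.
\item \textbf{Exact PCA below the threshold.} For well-conditioned covariances, gradient flow from almost every initialization learns all $k$ principal components jointly. The subspace is recovered exactly at finite, polynomial prompt length, without an eigengap assumption.
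\item \textbf{Copying above the threshold.} Under the same assumptions, a wider head learns to copy each token. The infinite-prompt limit then predicts the wrong function and the wrong risk.
\item \textbf{A trap under spiked covariances.} With one strong spike, an open set of initializations never reaches the copying solution. Some assumption on the covariance is therefore necessary for training, although none is needed for the optimal risk.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:static} presents the model and its optimal risk. Section~\ref{sec:dyn} treats gradient flow, and Section~\ref{sec:spike} spiked covariances. The proofs are in Appendix~\ref{app:proofs}, and the lemmas they use are in Appendix~\ref{app:tech}.

\section{Optimal risk of a softmax attention layer}\label{sec:static}

\subsection{Rank-$k$ softmax attention: model and risk functions}\label{sec:model}

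\paragraph{Setting.} Let $L\ge3$, $d\ge2$ and $1\le k\le d$. The tokens $X_1,\dots,X_L$ are i.i.d.\ $\mathcal N(0,\Sigma)$ in $\R^d$. The matrix $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$. The error of rank-$k$ PCA is $\cE_k=\sum_{i>k}\sigma_i$. For $A\in\R^{d\times d}$, the attention weights, the output at the first position and the risk are
\[
p_j=\frac{\exp(X_j^\top AX_1)}{\sum_{j'=1}^L\exp(X_{j'}^\top AX_1)},\qquad
T^A=\sum_{j=1}^Lp_jX_j,\qquad
\cR(A)=\E|X_1-T^A|^2 .
\]
A head of dimension $k$ has $A=W_K^\top W_Q$ with $W_K,W_Q\in\R^{k\times d}$, so $A$ is any matrix of rank at most $k$. For training we use tied heads, whose risk is
\[
\cF(U)=\cR(UU^\top),\qquad U\in\R^{d\times k}.
\]
The model of \citet{msb} is the case $k=1$, with the inverse temperature absorbed into $U$.

\paragraph{Reduction to scalar scores.} Put $G_j=\Sigma^{-1/2}X_j$, $B=\Sigma^{1/2}A\Sigma^{1/2}$, $e=G_1-\sum_jp_jG_j$ and $\Gamma(B)=\E[ee^\top]$. By rotation invariance,
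\begin{equation}\label{eq:equiv}
\cR(A)=\tr(\Sigma\,\Gamma(B)),\qquad \Gamma(OBO^\top)=O\,\Gamma(B)\,O^\top\quad\text{for orthogonal }O .
\end{equation}
Now let $A=UU^\top\ne0$. We use coordinates in an orthonormal eigenbasis $v_1,\dots,v_d$ of $B$, with eigenvalues $\beta_1\ge\dots\ge\beta_k\ge0$ followed by zeros. Sign changes in \eqref{eq:equiv} show that $\Gamma(B)$ is diagonal in this basis. Hence only the weights $s_i=v_i^\top\Sigma v_i\in[\sigma_d,\sigma_1]$ enter the risk. We write $\ip{y}{y'}=\sum_is_iy_iy_i'$, with norm $\|\cdot\|_s$, and view $\R^k$ as a subspace of $\R^d$.

Let $z\in\R^k$ consist of the first $k$ coordinates of $G_1$, and let $\E_z$ denote expectation given $z$. Set
\[
n=L-1,\qquad \ell=\sqrt{2\ln n},\qquad q=(\beta_iz_i)_{i\le k},\qquad r=|q|,\qquad \omega=q/r,\qquad \xi_j=G_j\cdot\omega .
\]
Token $j$ has score $r\xi_j$. Given $z$, the number $\xi_1=z\cdot\omega$ lies in $[0,|z|]$ and $\xi_2,\dots,\xi_L$ are i.i.d.\ standard Gaussians. With all sums over $j\ge2$, define
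\begin{gather*}
Z=\sum e^{r\xi_j},\qquad \pi_j=e^{r\xi_j}/Z,\qquad m=\sum\pi_j\xi_j,\qquad V=\sum\pi_j(\xi_j-m)^2,\\
S=\sum\pi_j^2,\qquad K=r\,\partial_rS,\qquad H=\ln Z-rm=-\sum\pi_j\ln\pi_j .
\end{gather*}
The weight that the first token gives to itself is
\[
p=p_1=\frac1{1+e^{-x}},\qquad x=r\xi_1-\ln Z=r(\xi_1-m)-H,
\]
and we put $w=1-p$. Then $e=w(G_1-\sum\pi_jG_j)$. Given $z$ and the $\xi_j$, the vector $\sum\pi_jG_j$ has law $\mathcal N(m\omega,S(I_d-\omega\omega^\top))$. So the diagonal entries of $\Gamma(B)$ are
\begin{equation}\label{eq:gamma}
\gamma_i=\E\big[w^2\big((z_i-m\omega_i)^2+S(1-\omega_i^2)\big)\big]\quad(i\le k),\qquad \gamma_0=\E[w^2(1+S)]\quad(d-k\text{ times}).
\end{equation}
Consequently
\begin{equation}\label{eq:risk}
\cF(U)=\E[w^2D],\qquad D=\sum_{i>k}s_i+\|z-m\omega\|_s^2+S\,\Theta,\qquad \Theta=\tr\Sigma-\|\omega\|_s^2\ge\sigma_d .
\end{equation}

\subsection{From PCA to copying}

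The first result needs no assumption on $\Sigma$, and it does not tie the keys to the queries.

\begin{theorem}[Optimal risk]\label{thm:static}
Let $\rho_L=\ln\ln L/\sqrt{\ln L}$. There is a universal constant $C$ such that, for all $L,d,k$ and $\Sigma$:
\begin{enumerate}
\item One has
\[
\Big|\inf_{\operatorname{rank}A\le k}\cR(A)-\P(\chi_k^2\le2\ln L)\,\cE_k\Big|\le C\rho_L\tr\Sigma ,
\]
and the tied head $A_k=\sum_{i\le k}\sigma_i^{-1}u_iu_i^\top$ attains the upper bound.
\item For every $A$ of rank at most $k$ and every measurable $\Psi:\R^d\to\R^d$,
\[
\E|X_1-\Psi(T^A)|^2\ge\big(\P(\chi_k^2\le2\ln L)-C\rho_L\big)\,\cE_{k+1}.
\]
\end{enumerate}
\end{theorem}

For $k=2\ln L+2y\sqrt{\ln L}$, the factor multiplying $\cE_k$ tends to $\P(\mathcal N(0,1)>y)$. The head dimension is thus a real bottleneck up to $2\ln L$, and it stops being one within a window of width of order $\sqrt{\ln L}$.

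The same matrix $A_k$ is nearly optimal on both sides. Informally, it gives a token a self-score close to $k$, while the other tokens together have log-weight close to $\ln L+k/2$. The infinite-prompt limit discards the first quantity. For scale, $2\ln L<28$ when $L=10^6$.

\section{Training dynamics at finite prompt length}\label{sec:dyn}

\subsection{Global convergence of gradient flow}

We train the tied head by gradient flow on the finite-prompt risk:
\begin{equation}\label{eq:gf}\tag{GF}
\dot U(t)=-\nabla\cF(U(t)),\qquad U(0)=U_0\in\R^{d\times k}.
\end{equation}

\begin{theorem}[What a trained head computes]\label{thm:dyn}
Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$. There are $c_0>0$ and $L_0$ such that the following holds whenever $L\ge L_0$, $d\le L^{c_0}$ and $\sigma_1\le\kappa\sigma_d$. For almost every $U_0$, the solution of \eqref{eq:gf} converges to a matrix $U_\star$ of rank $k$. Let $T^\star$ be the output of the head $U_\star U_\star^\top$.
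\begin{enumerate}
\item \emph{Narrow heads.} If $k\le(2-\varepsilon)\ln L$, the column space of $U_\star$ is exactly the span of $k$ leading eigenvectors of $\Sigma$. If $P$ is the orthogonal projector onto this space, then
\[
\E|T^\star-PX_1|^2\le L^{-c_0}\sigma_d .
\]
\item \emph{Wide heads.} If $k\ge(2+\varepsilon)\ln L$, then
\[
\E[p_1]\ge1-L^{-c_0}\qquad\text{and}\qquad\E|T^\star-X_1|^2\le L^{-c_0}\sigma_d .
\]
\end{enumerate}
\end{theorem}

The constant $L_0$ depends neither on the initialization nor on the gaps between eigenvalues. The narrow case includes the regime of fixed $\Sigma$ and $L\to\infty$, for every $k\le d$. There it replaces asymptotic alignment by exact recovery, and it requires no deflation. In the wide case, a head of dimension $3\ln L$ reconstructs tokens of dimension as large as $L^{c_0}$.

\subsection{Optimization landscape analysis}

Theorem~\ref{thm:dyn} rests on two results. The first holds at every prompt length. It is needed because $\cF$ is bounded, so that a decreasing risk does not by itself confine the trajectory.

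\begin{proposition}[Convergence to a full-rank critical point]\label{prop:conv}
Let $L,d,k$ and $\Sigma$ be arbitrary. If $U_0$ has rank $k$, the solution of \eqref{eq:gf} converges to a critical point of rank $k$. For almost every $U_0$, the Hessian of $\cF$ at the limit is positive semidefinite.
\end{proposition}

The second locates all full-rank critical points, including those of very large norm.

\begin{proposition}[Landscape of $\cF$]\label{prop:crit}
Under the assumptions of Theorem~\ref{thm:dyn}, let $U$ be any critical point of rank $k$. If the head is narrow, then $\max_{i\le k}|\beta_i-1|\le L^{-c_0}$. If it is wide, then $\E[w^2]\le L^{-c_0}$.
\end{proposition}

\subsection{Connection to the random energy model}

We describe informally the idea behind Proposition~\ref{prop:crit}. Given the query, $\pi$ is the Gibbs measure of a random energy model at inverse temperature $r$. For $r<\ell$, it is spread over many tokens and their average is linear in the query. For $r>\ell$, it condenses on a few tokens and the linear approximation fails. In either regime the first token may dominate all the others. A single matrix $U$ can produce all these behaviors, depending on the query.

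We treat them together by following one direction, essentially
\[
\dot\beta_i=\ind\{\beta_i\le4/3\}-\beta_i .
\]
In the linear regime, this reduces the bias. In the condensed regime it can increase the bias, but by at most $8/9$ of the variance that it removes. For a wide head, a small modification of this direction also increases the self-weight when that weight is neither negligible nor dominant. The precise statement is Lemma~\ref{lem:descent}.

\begin{remark}[Scope]
Theorem~\ref{thm:dyn} concerns tied heads and the population risk, and its constants are not optimized. It does not cover training inside the critical window. For wide heads it identifies the learned function, but we do not know whether the columns of $U_\star$ still span the principal subspace.
\end{remark}

\section{Spiked covariance models}\label{sec:spike}

Since Theorem~\ref{thm:static} holds for every covariance, one may hope that Theorem~\ref{thm:dyn} does too. A single spike carrying half of the variance shows that it does not.

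\begin{theorem}[PCA as a trap]\label{thm:trap}
Fix $\lambda>2$. Let $d=L$, $k\le\lambda\ln L$ and $\Sigma=I_d+d\,vv^\top$ with $|v|=1$. For $L$ large, there is a nonempty open set of initializations for which
\[
\cF(U(t))\ge\big(\tfrac12-o(1)\big)\tr\Sigma\qquad\text{for all }t\ge0 .
\]
\end{theorem}

If moreover $k\ge(2+\varepsilon)\ln L$, Theorem~\ref{thm:static} gives $\inf\cF=o(\tr\Sigma)$, so these trajectories stay far from optimal. They start near the rank-one PCA solution. From there, using the remaining directions of the head increases the variance of the output before it noticeably increases the self-weight.

\begin{thebibliography}{99}
\bibitem[Baldi and Hornik(1989)]{baldi} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.
\bibitem[Bohbot et~al.(2026)]{bohbot} L.~Bohbot, C.~Letrouit, G.~Peyr\'e and F.-X.~Vialard. Token sample complexity of attention. \emph{ICML}, 2026. arXiv:2512.10656.
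\bibitem[Boursier and Boyer(2025)]{boursier} E.~Boursier and C.~Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv preprint, 2025.
\bibitem[Derrida(1981)]{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626, 1981.
\bibitem[Lee et~al.(2019)]{lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem[\L ojasiewicz(1984)]{loj} S.~\L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 115--117, 1984.
\bibitem[Lucibello and M\'ezard(2024)]{lm} C.~Lucibello and M.~M\'ezard. The exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.}, 132:077301, 2024. arXiv:2304.14964.
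\bibitem[Maulen-Soto and Boyer(2026)]{msb} R.~Maulen-Soto and C.~Boyer. Attention-based PCA. arXiv:2605.18315, 2026.
\bibitem[Ramsauer et~al.(2021)]{ramsauer} H.~Ramsauer et al. Hopfield networks is all you need. \emph{ICLR}, 2021.
\bibitem[Truong(2026)]{truong} L.~V.~Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406, 2026.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[von Bahr and Esseen(1965)]{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.
\bibitem[Yang(2026)]{yang} N.~Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

We keep the notation of Section~\ref{sec:model}, and write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail. We also set
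\[
W=\E_z[w^2],\qquad a=\min(1,\ell/r),\qquad \tilde\E[\,\cdot\,]=\E[a\,\cdot\,]/\E[a],
\]
and let $\tilde\P$ be the corresponding law of $z$. The mean $\zeta=\frac1n\sum_{j\ge2}\xi_j$ is independent of $\xi^\circ=(\xi_j-\zeta)_{j\ge2}$. For fixed $r$, the quantities $\pi,S,K,H$ depend only on $\xi^\circ$.

\paragraph{Constants.} In Sections~\ref{pf:crit}, \ref{pf:dyn}, \ref{app:rem} and~\ref{app:descent}, the assumptions of Theorem~\ref{thm:dyn} are in force. There we rescale so that $\sigma_d=1$, which gives $1\le s_i\le\kappa$ and $1\le\Theta\le\kappa d$. We choose $\eta>0$ small in terms of $(\varepsilon,\kappa)$, then $\delta>0$ small in terms of $(\varepsilon,\kappa,\eta)$, and then $L$ large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $(\varepsilon,\kappa)$. The symbol $\Delta$ stands for any bound of the form
\[
\Delta=C'\big(d\,e^{\sqrt\ell}\big)^{C'}L^{-c'},
\]
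where $c',C'>0$ may also depend on $\eta$ and $\delta$, and may change from line to line. Finitely many such bounds occur. Hence, for $c_0$ small enough, all of them are at most $L^{-c_0}$ when $d\le L^{c_0}$ and $L\ge L_0$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:static}}

Constants are universal here. Since $\cR\le4L\tr\Sigma$, we may assume that $L$ is large. The density of $\chi_k=\sqrt{\chi^2_k}$ is bounded uniformly in $k$. Therefore $\P(\chi_k\le y)=\P(\chi_k^2\le2\ln L)+O(\rho_L)$ whenever $|y-\ell|\le3\ln\ell/\ell$.

\paragraph{Lower bound with a decoder.} Let $P_K$ and $P_Q$ be the orthogonal projectors onto $k$-dimensional spaces containing the ranges of $B$ and $B^\top$. The unit vector $\omega=BG_1/|BG_1|$ is a function of $P_QG_1$ and lies in the range of $P_K$. If $B=0$, take any fixed unit vector in that range.

Condition on $P_QG_1$, and let $\Pi$ project onto the orthogonal complement of $\omega$ and the range of $P_Q$. Condition further on all the $(I_d-\Pi)G_j$. This determines the weights $p_j$, and the $\Pi G_j$ remain i.i.d.\ $\mathcal N(0,\Pi)$. The output depends on them only through $\sum_jp_j\Pi G_j$. Given this sum as well, $G_1$ has covariance $(1-p_1^2/\sum_jp_j^2)\Pi$. As $\Pi$ has rank at least $d-k-1$, we have $\tr(\Sigma\Pi)\ge\cE_{k+1}$, and so
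\[
\E|X_1-\Psi(T^A)|^2\ge\cE_{k+1}\,\E\Big[1-p_1^2\big/\textstyle\sum_jp_j^2\Big].
\]
Let $R=|P_KG_1|$. It has the law of $\chi_k$, and $R\ge\omega\cdot G_1$. Let $N_R$ be the number of $j\ge2$ with $\omega\cdot G_j\ge R$. These tokens have $p_j\ge p_1$, so both $p_1$ and $p_1^2/\sum_jp_j^2$ are at most $1/(1+N_R)$. Given $G_1$, the variable $N_R$ is binomial with parameters $n$ and $\bar\Phi(R)$, whence
\begin{equation}\label{eq:count}
\E\Big[\frac1{1+N_R}\,\Big|\,G_1\Big]\le\min\Big(1,\frac1{L\bar\Phi(R)}\Big).
\end{equation}
This is $O(\ell^{-2})$ when $R\le\ell-3\ln\ell/\ell$, which proves the second assertion.

\paragraph{Lower bound without a decoder.} If $k\ge\ell$, the claim follows from the second assertion because $\cE_k-\cE_{k+1}\le\tr\Sigma/\ell$. If $k<\ell$, then $\P(R>\ell/2)\le L^{-c}$, and \eqref{eq:count} gives $\E p_1\le L^{-c}$. Write $X_1-T^A=(1-p_1)Y$ with $Y=X_1-\sum_{j\ge2}\pi_jX_j$. The last sum is a function of $P_QG_1$ and the other tokens, so $\E|Y|^2\ge\cE_k$. Also $\E|Y|^4\le16\,\E\max_j|X_j|^4\le C\ell^4(\tr\Sigma)^2$. By Cauchy--Schwarz, $\cR(A)\ge\cE_k-C\ell^2L^{-c/2}\tr\Sigma$.

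\paragraph{Upper bound.} For $A=A_k$ we have $q=z$ and $r=\xi_1=|z|$. The vector $\omega$ is independent of $(r,\xi_2,\dots,\xi_L)$, and $\E\|\omega\|_s^2\le\tr\Sigma/k$. Thus \eqref{eq:risk} gives
\[
\cR(A_k)\le\cE_k\,\E[w]+\tr\Sigma\cdot\E\big[w^2\big(S+(r-m)^2/k\big)\big].
\]
Since $\E_z[w]\le e^{-r^2}\E_z[Z]=e^{(\ell^2-r^2)/2}$, we get $\E[w]\le\P(\chi_k\le\ell)+C/\ell$. By Cauchy--Schwarz and $\E_zm^4\le C\ell^4$, the event $r>\ell+1$ contributes $O(\ell^2e^{-\ell/2})$ to the second expectation. By Lemma~\ref{lem:ibp}, the rest is at most
\begin{equation}\label{eq:rest}
C(1+\ell^2/k)\,\E[S\,\ind\{r\le\ell+1\}].
\end{equation}
The function $\phi(r)=\E_z\ln Z$ is convex, with $\phi'(r)=r(1-\E_zS)$. We have $\phi(\ell)\ge\ell\,\E\max_{j\ge2}\xi_j\ge\ell^2-C\ln\ell$, and Jensen's inequality gives $\phi(\ell-1)\le\ell^2-\ell+\frac12$. Hence $\phi'(\ell+1)\ge\ell-C\ln\ell$. Since $S$ increases with $r$, it follows that $\E_zS\le C\ln\ell/\ell$ for $r\le\ell+1$. So \eqref{eq:rest} is $O(\rho_L)$ if $k\ge\ell^2/8$.

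If $k<\ell^2/8$, then $\P(r>\ell/2)\le L^{-c}$. Moreover $\E_zS\le L^{-c}$ for $r\le\ell/2$, by Lemma~\ref{lem:ibp}(4). So \eqref{eq:rest} is again $O(\rho_L)$. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}

Constants may depend on $L,d,k$ and $\Sigma$ here. The risk is smooth, because all derivatives of its integrand are bounded by polynomials in the tokens.

\paragraph{Step 1: trajectories are bounded.} Lemma~\ref{lem:deriv} with $h=0$ gives $\langle\nabla\cF(U),U\rangle=2\,\E J(z)$, where
\[
J(z)=\Theta\,\E_z[w^2K]+2r\,\E_z\big[w^2V\ip{m\omega-z}{\omega}\big]-2\,\E_z[pw^2D(x+H)].
\]
We claim that, for some function $o_r(1)$ of $r$ alone that tends to $0$ as $r\to\infty$,
\begin{equation}\label{eq:radial}
rJ(z)\ge c\,\ind\{|z|\le1\}-o_r(1)(1+|z|^2).
\end{equation}

The first term of $J$ is nonnegative. If $|z|\le1\le\zeta$, then $\ln Z\ge r\zeta\ge r\xi_1$, so $w\ge1/2$. The variable $\zeta$ is independent of $K$, and Lemma~\ref{lem:ibp} gives $r\E_zK=\E_z[m-rV]\to\E\max_{j\ge2}\xi_j>0$. This produces the positive term in \eqref{eq:radial}. The second term of $J$ is $O((1+|z|)/r)$ by the bound $r^2V\le C$. More precisely, $r^2V$ is the variance of $\ln\pi_j$ under $\pi$, so it tends to $0$ almost surely as $r\to\infty$. By dominated convergence, $r$ times the second term is $o_r(1)(1+|z|)$.

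For the third term, condition on $\xi^\circ$. Then $x=r(\zeta_0-\zeta)$ for a fixed $\zeta_0$. Let $F(\zeta)\ge0$ be $D$ times the density of $\zeta$. Both $F$ and $F'$ are bounded by $C(1+|z|^2+|\xi^\circ|^2)$. After multiplication by $r$, the conditional value of the third term is
\[
-2\int_\R pw^2(x+H)F(\zeta_0-x/r)\,dx\ \ge\ -2F(\zeta_0)\int_\R x\,pw^2\,dx-C(1+|z|^2+|\xi^\circ|^2)\Big(H+\frac1r\Big).
\]
Here $\int_\R x\,pw^2\,dx=\int_0^\infty x\,pw(w-p)\,dx<0$. Also $H$ is bounded and tends to $0$ almost surely as $r\to\infty$. Dominated convergence proves \eqref{eq:radial}.

For fixed $r_1\ge\ell$, we have $|J(z)|\le C_{r_1}(1+|z|^2)$ on $\{r\le r_1\}$. On the complement, $J/a=rJ/\ell$. By Lemma~\ref{lem:tilt}(1)--(2),
\[
\frac{\E J}{\E a}=\tilde\E[J/a]\ge c-C\sup_{r>r_1}o_r(1)-C_{r_1}\tilde\P(r\le r_1)^{1/2}.
\]
Choose $r_1$ large. By Lemma~\ref{lem:tilt}(3), the right side is then positive as soon as $\beta_1$ is large enough. So $\|U(t)\|_F$ decreases outside a fixed ball. The trajectory is bounded, and its set of limit points is compact, nonempty and made of critical points.

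\paragraph{Step 2: some limit point has rank $k$.} Let $Y(U)$ be the gradient of $\cR$ at $UU^\top$, within symmetric matrices. Then $\dot U=-2Y(U)U$. In particular $U(t)$ keeps rank $k$, and
\begin{equation}\label{eq:logdet}
\frac{d}{dt}\ln\det(U^\top U)=-4\tr(P_UY(U)),
\end{equation}
where $P_U$ is the orthogonal projector onto the range of $U$.

Let $U$ be a critical point of rank less than $k$. Any unit vector of $\ker B$ can be taken as $v_k$, with $\beta_k=0$. Apply Lemma~\ref{lem:deriv} with $h_k=1$ and $h_i=\beta_i$ for $i<k$. Then $f=0$ and $\dot x=z_k^2$, so \eqref{eq:ibp1} gives
\[
-\partial_{\beta_k}\cR=2\,\E\big[z_k^2w^2\big(pD+s_k(1-S+2pS)\big)\big]>0 .
\]
The inequality also holds at $B=0$, since the right side has a positive limit as $B\to0$ along a ray. Thus $Y(U)$ is negative definite on $\Sigma^{-1/2}\ker B$, which has dimension $d-\operatorname{rank}U$. It vanishes on the range of $U$, because $U$ is critical. So $Y(U)$ is negative semidefinite with a kernel of dimension less than $k$. The sum of its $k$ largest eigenvalues is therefore negative.

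If every limit point had rank less than $k$, compactness would make \eqref{eq:logdet} larger than a positive constant for all large $t$. This contradicts Step 1.

\paragraph{Step 3: convergence.} Let $U_\star$ be a limit point of rank $k$. For $U$ near $U_\star$, write $U=M^\top U_\star$ with $M^\top=I_d+(U-U_\star)(U_\star^\top U_\star)^{-1}U_\star^\top$. In the variables $MX_j$, the attention weights do not depend on $U$. The parameter then enters the integral defining $\cF$ only through $M^{-1}$ and the density of $\mathcal N(0,M\Sigma M^\top)$. These extend holomorphically near $M=I_d$, with an integrable bound on the integrand. Hence $\cF$ is real analytic near $U_\star$. A gradient trajectory that accumulates at a point of analyticity converges to that point \citep{loj}.

Finally, consider a $C^1$ map with everywhere invertible differential. The points whose orbits converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set \citep[Theorem~2]{lee}. Apply this to the time-one map of \eqref{eq:gf}, whose differential at a critical point is $e^{-\nabla^2\cF}$. \qed

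\subsection{Proof of Proposition~\ref{prop:crit}}\label{pf:crit}

We prove both bounds with $\Delta$ in place of $L^{-c_0}$. All the $\beta_i$ are positive, so every variation of $\beta$ comes from a smooth variation of $U$. Hence $\E J=0$ for the direction of Lemma~\ref{lem:descent}. By Lemma~\ref{lem:tilt}(1) and Chernoff's bound, $z$ is typical in the sense of \eqref{eq:typical} with $\tilde\P$-probability at least $1-\Delta$. The same lemma gives $\tilde\E|z|^j\le C_jd^{j/2}$ for every $j$. Lemma~\ref{lem:descent} and Cauchy--Schwarz now yield
\[
\tilde\E\min(1,|z-q|^2)\le\Delta\quad\text{(narrow head)},\qquad \tilde\E W\le\Delta\quad\text{(wide head)}.
\]
Put $\theta_i=\min(1,1/\beta_i)$.

\paragraph{Narrow heads.} We have $|z-q|\ge|1-\beta_i||z_i|$. So Lemma~\ref{lem:tilt}(2) gives $\theta_i|1-\beta_i|\le\Delta$, and hence $|1-\beta_i|\le\Delta$.

\paragraph{Wide heads.} It remains to remove the weight $a$. If $\xi_1\le\ell/2$ then $W\ge1/8$, because $w\ge1/2$ as soon as $\xi_j\ge\xi_1$ for some $j\ge2$. With Lemma~\ref{lem:tilt}(1), this shows that the event
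\[
E=\{\xi_1>\ell/2,\ |z_1|\le\ell/4,\ |z|\le d\}
\]
has $\tilde\P(E)\ge1/2$. Let $\varrho^2=\sum_{i\ge2}q_i^2$, which is independent of $z_1$. Since $\xi_1\le|z_1|+|z|\varrho/r$, on $E$ we have $\beta_1|z_1|\le r\le d\varrho$. Also $a\le\ell/\varrho$. Integrating first over $z_1$ gives $\E a\le2\,\E[a\ind_E]\le2\ell d/\beta_1$. As $a\le1$, we get $\E a\le2\ell d\,\theta_1$.

On the other hand, $a\ge\theta_1/(1+|z|)$ for every $z$. Thus $\E[W/(1+|z|)]\le2\ell d\,\tilde\E W\le\Delta$, and Cauchy--Schwarz gives $\E W\le\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}}\label{pf:dyn}

By Proposition~\ref{prop:conv}, for almost every $U_0$ the limit $U_\star$ is a critical point of rank $k$ with positive semidefinite Hessian. For a wide head, $\E w^2\le\Delta$ by Section~\ref{pf:crit}. Both claims follow, since $|X_1-T^\star|\le2w\max_j|X_j|$.

For a narrow head, $|\beta_i-1|\le\Delta$ for all $i\le k$. A typical $z$ therefore has $r\le(1-\delta)\ell$. For such $z$, Step 1 in the proof of Lemma~\ref{lem:descent} gives $\E_zp\le\Delta$. Let $P$ be the orthogonal projector onto the range of $B$. By Lemma~\ref{lem:rem}(1),
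\begin{equation}\label{eq:output}
\E\Big|\sum_{j=1}^Lp_jG_j-PG_1\Big|^2\le\Delta .
\end{equation}
In particular $\gamma_i\le\Delta$ for $1\le i\le k$, while $\gamma_0\ge\E w^2\ge1-\Delta$. Since $\Gamma=\Gamma(B)$ is diagonal in the basis $(v_i)$, the range of $B$ is \emph{exactly} the spectral subspace of $\Gamma$ for the eigenvalues below $1/2$.

For orthogonal $O$, \eqref{eq:equiv} gives $\cF(\Sigma^{-1/2}O\Sigma^{1/2}U_\star)=\tr(\Sigma O\Gamma O^\top)$. The first derivative at $O=I_d$ vanishes, so $\Sigma\Gamma=\Gamma\Sigma$. Take a common orthonormal eigenbasis, and two of its vectors with eigenvalue pairs $(\sigma,\gamma)$ and $(\sigma',\gamma')$. A rotation of angle $\vartheta$ in their plane changes the risk by
\[
(\sigma-\sigma')(\gamma'-\gamma)\sin^2\vartheta .
\]
The Hessian is positive semidefinite, so $\gamma<\gamma'$ forces $\sigma\ge\sigma'$. Hence the range of $B$ is spanned by $k$ leading eigenvectors of $\Sigma$. It coincides with its image under $\Sigma^{-1/2}$, which is the column space of $U_\star$. Finally $P$ commutes with $\Sigma^{1/2}$, so \eqref{eq:output} gives $\E|T^\star-PX_1|^2\le\Delta$. \qed

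\subsection{Proof of Theorem~\ref{thm:trap}}

Here $\tr\Sigma=2d$ and $\cF/d=\tr\Gamma/d+v^\top\Gamma v$. Let $g=(\sqrt5-1)/2$. Fix $\eta>0$ small in terms of $\lambda$, and let
\[
\Omega=\Big\{U:\ 1-\eta^2<\beta_1<1+\eta,\quad \sum_i\beta_i^2<\eta\ell^2\Big\}.
\]

\paragraph{A point of low risk.} Take $U\in\Omega$ with $B=vv^\top$, so that $r=|z_1|$. Integrate Lemma~\ref{lem:ibp}(3)--(4) over $r\le\ell-1$. The complement has probability $L^{-1+o(1)}$. This shows that $\E S$ and $\gamma_1$ are at most $L^{-g+o(1)}$. Therefore $\cF(U)/d\le\gamma_0+2\gamma_1\le1+L^{-g+o(1)}$.

\paragraph{The self-weight is small on $\bar\Omega$.} The set $I=\{i:\beta_i>\eta^{1/4}\}$ has at most $\sqrt\eta\,\ell^2$ elements. Let $R=(\sum_{i\in I}z_i^2)^{1/2}$. Then $r\xi_1\le rR+\eta^{1/4}|z|^2$, so $p\le e^{\eta^{1/4}|z|^2}/(1+N_R)$, where $N_R$ counts the $j\ge2$ with $\xi_j\ge R$. We have $|z|^2\le C_\lambda\ln L$ except with probability $1/L$. Now use \eqref{eq:count} and $\min(1,y)\le y^{0.95}$. For $\eta$ small,
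\[
\E p\le L^{-1}+CL^{C_\lambda\eta^{1/4}-0.95}\,\E e^{0.49R^2}\le L^{-0.9}.
\]
Since $w^2(1+S)\ge1+S-4p$, we obtain
\begin{equation}\label{eq:traplow}
\cF/d\ge(1-k/d)\big(1+\E S-4L^{-0.9}\big)+v^\top\Gamma v\qquad\text{on }\bar\Omega .
\end{equation}

\paragraph{The risk is larger on $\partial\Omega$.} Suppose first that $\beta_1=1-\eta^2$. We have $(1-\beta_im/r)^2\ge2\eta^2(1-\beta_im/r)-\eta^4$. So \eqref{eq:gamma} and \eqref{eq:ibp1} give $\gamma_i\ge\E[z_i^2(\eta^4w^2-4\eta^2p)]\ge\eta^4/2$ for $1\le i\le k$. Hence $v^\top\Gamma v\ge\eta^4/2$ and $\cF/d\ge1+\eta^4/4$.

Otherwise $\beta_1=1+\eta$ or $\sum_i\beta_i^2=\eta\ell^2$. In the latter case, $\sum_{i\ge2}q_i^2\ge\eta\ell^2/2$ with probability at least $1/2$, by Chebyshev's inequality. In both cases the Gaussian tail of $z_1$ gives
\[
\P(r\ge r_*)\ge L^{-1/\sqrt5+\eta/4},\qquad r_*^2=\ell^2/\sqrt5 .
\]
At $r=r_*$, put $y_*=(\ell^2+r_*^2)/(2r_*)$, so that $\E_zZ=e^{r_*y_*}$. Suppose that $\xi_j\ge y_*+1$ and that the other terms of $Z$ sum to at most $2e^{r_*y_*}$. Then $\pi_j>1/2$. These events are disjoint as $j$ varies, so Markov's inequality gives
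\[
\E_zS\ge\tfrac18\,n\,\bar\Phi(y_*+1)=L^{1/\sqrt5-g+o(1)} .
\]
Since $S$ increases with $r$, \eqref{eq:traplow} yields $\cF/d\ge1+L^{-g+\eta/8}$.

The open set $\{U\in\Omega:\cF(U)<\inf_{\partial\Omega}\cF\}$ is therefore nonempty. A trajectory starting there never leaves $\Omega$, and \eqref{eq:traplow} gives $\cF\ge(1-o(1))d$ along it. \qed

\section{Technical results}\label{app:tech}

\subsection{Gaussian computations}

The identities below come from Gaussian integration by parts, as is usual for the random energy model. The exponent $g$ in the last assertion is the one found by \citet[Theorem~2]{yang} for a score matrix of norm one.

\begin{lemma}\label{lem:ibp}
For every $r>0$, the following hold.
\begin{enumerate}
\item $\partial_rm=V$, $\ \partial_rH=-rV$, $\ 0\le H\le\ln n$, $\ r^2V\le(1+\ln n)^2$ and $\ 0\le K\le\ell^2S$.
\item The two identities
\begin{align}
\E_z[w^2m/r]&=\E_z[w^2(1-S+2pS)],\label{eq:ibp1}\\
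\E_z[w^2(m/r-V)]&=\E_z[w^2(wK+2pS)]\label{eq:ibp2}
\end{align}
hold, and they remain true with $(w,p)$ replaced by $(1,0)$.
\item $\E_z(r-m)^2\le(r^2+1+\ell^2)\,\E_zS$.
\item If $L$ is large and $r\le\ell-1$, then $\E_zS\le L^{-1}+C\ell^2n^{-g}e^{r^2/2}$, where $g=(\sqrt5-1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The derivatives are direct, and $H$ is the entropy of $\pi$. The function $(1+\ln y)^2$ is concave on $[1,\infty)$, so $r^2V\le\sum\pi_j(1+\ln(1/\pi_j))^2\le(1+\ln n)^2$. Next,
\[
K=2r\sum\pi_j^2(\xi_j-m)=2\sum\pi_j^2(\ln\pi_j+H).
\]
This is twice the covariance of $\pi_j$ and $\ln\pi_j$ under $\pi$, so it is nonnegative. It is at most $2SH\le\ell^2S$.

(2) Writing $\partial_j=\partial/\partial\xi_j$, we have
\[
\partial_j\pi_j=r\pi_j(1-\pi_j),\qquad\partial_jm=\pi_j(1+r(\xi_j-m)),\qquad\partial_jw^2=2rpw^2\pi_j .
\]
Integration by parts in $w^2m=\sum\xi_jw^2\pi_j$ gives \eqref{eq:ibp1}. In $w^2V=\sum\xi_jw^2\pi_j(\xi_j-m)$, it gives $\E_z[w^2V]=\E_z[w^2(1-S-wK)]$. Subtracting proves \eqref{eq:ibp2}. The computation without $w$ is the same.

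(3) Likewise $\E_zm^2=\E_z[r(1-S)m+S+K/2]$. Together with $\E_zm=r(1-\E_zS)$, this gives $\E_z(r-m)^2=\E_z[(r^2+1)S+K/2-rSm]$. Since $m\ge\zeta$, we have $\E_z[Sm]\ge\E_z[S\zeta]=0$.

(4) By Chernoff's bound, at least $n\bar\Phi(r)/2$ of the $\xi_j$ exceed $r$, except with probability $e^{-n\bar\Phi(r)/8}\le1/L$. In that case $Z\ge cne^{r^2/2}/\ell$. Conclude from $S\le Z^{-1-g}\sum e^{(1+g)r\xi_j}$ and $g(1+g)=1$.
\end{proof}

\begin{lemma}[Directional derivative]\label{lem:deriv}
Let $h\in\R^k$. Vary $\beta$ with velocity $\dot\beta=h-\beta$, keeping the $v_i$ fixed. Put
\[
\bar z=(h_iz_i)_{i\le k},\qquad\bar\xi=\bar z\cdot\omega,\qquad f=1-\bar\xi/r .
\]
Let $J(z)$ be minus the derivative of $\E_z\|e\|_s^2=\E_z[w^2D]$, so that $-\dot\cR=\E J(z)$. Then
\begin{equation}\label{eq:J}
J(z)=\E_z\big[2pw^2D\dot x+w^2(fK\Theta+Q_1+Q_2)\big],
\end{equation}
where
\begin{align*}
\dot x&=(z-m\omega)\cdot(\bar z-q)=(z-m\omega)\cdot\bar z-(x+H),\\
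Q_1&=\frac{2m}r\ip{z-m\omega}{\bar z-\bar\xi\omega}+\frac{2S}r\ip{\omega}{\bar z-\bar\xi\omega},\\
Q_2&=2frV\ip{m\omega-z}{\omega}.
\end{align*}
\end{lemma}

\begin{proof}
The conditional law of $(\xi_j)_{j\ge2}$ does not depend on $\beta$, so we keep these variables fixed. From $\dot q=\bar z-q$ we get
\[
\dot r=-rf,\qquad\dot\omega=(\bar z-\bar\xi\omega)/r,\qquad\dot m=-rfV,\qquad\dot S=-fK .
\]
Since $x=z\cdot q-\ln Z$, we have $\dot x=(z-m\omega)\cdot\dot q$ and $\dot w=-pw\dot x$. Substitute these in \eqref{eq:risk}.
\end{proof}

\begin{lemma}[The weighted law of the query]\label{lem:tilt}
With universal constants $c$ and $C$, the following hold.
\begin{enumerate}
\item If $|\lambda_i|\le1/4$ for all $i$, then $\tilde\E\,e^{\sum\lambda_iz_i^2}\le2\,\E\,e^{\sum\lambda_iz_i^2}$.
\item $\tilde\P(|z|\le1)\ge\P(|z|\le1)$, and $\tilde\P\big(|z_i|\ge c\min(1,1/\beta_i)\big)\ge1/2$ for each $i$.
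\item If $\ell\le r_1<\beta_1$, then $\tilde\P(r\le r_1)\le Cr_1/\ln(\beta_1/r_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The exponential weight amounts to rescaling $z_i$ by $(1-2\lambda_i)^{-1/2}\ge1/2$. This at most doubles $a$.

(2) The first bound holds because $a$ decreases along rays. For the second, fix the coordinates other than $z_i$. The conditional density of $z_i$ under $\tilde\P$ is maximal at $0$. On $|z_i|\le\min(1,1/\beta_i)$ it varies by a bounded factor, because $r$ varies by at most $1\le\ell$. Hence it is everywhere at most $C\max(1,\beta_i)$.

(3) Fix $z_2,\dots,z_k$. We may assume $\sum_{i\ge2}q_i^2\le r_1^2$, since otherwise the event is empty. The integral of $a\ind\{r\le r_1\}$ over $z_1$ is at most $r_1/\beta_1$. For $r_1/\beta_1\le|z_1|\le1$ we have $a\ge1/(2\beta_1|z_1|)$, so the integral of $a$ is at least $c\ln(\beta_1/r_1)/\beta_1$.
\end{proof}

\subsection{Concentration of the attention weights}\label{app:rem}

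\begin{lemma}\label{lem:rem}
The following hold conditionally on $z$.
\begin{enumerate}
\item Let $r\le(1-\delta)\ell$, and let $\mu$ and $\Lambda$ be the mean and covariance of $G_2,\dots,G_L$ under $\pi$. Then $\E_z(|\mu-q|+\|\Lambda-I_d\|)^4\le\Delta$. Moreover $|\ln Z-(\ell^2+r^2)/2|\le1$ with probability at least $1-\Delta$.
\item Let $r>(1-\delta)\ell$. There is an event $\cG$ of probability at least $1-\Delta$ on which
\[
|m-\ell|\le2\delta\ell,\qquad H\le2\delta\ell^2,\qquad\text{and, if }r\ge(1+\delta)\ell,\quad r^2V\le\delta\ell^2 .
\]
Furthermore,
\begin{equation}\label{eq:anti}
\E_z[e^{-|x|/2}]\le C\ell e^{\sqrt\ell}/r,\qquad \E_z[e^{-|x|/2}\ind_{\cG^c}]\le\Delta/r .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For a monomial $F$ of degree at most two, put $Y_j=e^{q\cdot G_j-r^2/2}F(G_j-q)$. A Gaussian shift gives $\E_zY_j=\E F(G_j)$ and
\[
\E_z|Y_j|^{1+\delta}\le C\ell^4e^{\delta(1+\delta)r^2/2}\le C\ell^4n^{\delta-\delta^2}.
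\]
Independent centered variables satisfy $\E|\sum Y_j'|^{1+\delta}\le2\sum\E|Y_j'|^{1+\delta}$ \citep{vbe}. Hence the average of the $Y_j$ is within $n^{-\delta^2/4}$ of its mean, except with probability $C\ell^4n^{-\delta^2/2}$. Take a union bound over the $O(d^2)$ monomials. On the resulting event, $Ze^{-r^2/2}/n$, $\mu$ and $\Lambda$ are within $\Delta$ of $1$, $q$ and $I_d$. On its complement, use Cauchy--Schwarz and $|\mu|^2+\|\Lambda\|\le\max_j|G_j|^2$.

(2) Let $M\ge M'$ be the two largest of $\xi_2,\dots,\xi_L$. Note that $\P(M>(1+\delta)\ell)\le n^{-2\delta}$.

\emph{Case $r<(1+\delta)\ell$.} Put $r_0=(1-\delta)\ell$. Let $\cG$ be the event that $M\le(1+\delta)\ell$ and that, at inverse temperature $r_0$, both $m\ge r_0-1$ and $\ln Z\le(\ell^2+r_0^2)/2+1$. Its probability is at least $1-\Delta$ by (1). As $r$ increases, $m$ increases and stays below $M$, while $H$ decreases. This gives the bounds on $m$ and $H$. The bounds \eqref{eq:anti} are immediate because $r\le2\ell$.

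\emph{Case $r\ge(1+\delta)\ell$.} Put $\ell'=\ell-\ell^{-3/4}$ and
\[
\cG_0=\Big\{M'\ge\ell',\ \ \sum_{j\ge2}\min\big(1,e^{\ell(\xi_j-M')}\big)\le e^{\sqrt\ell}\Big\},\qquad \cG=\cG_0\cap\{M\le(1+\delta)\ell\}.
\]
Since $n\bar\Phi(\ell')\ge ce^{\ell^{1/4}}/\ell$, we have $\P(M'<\ell')\le n^{-4}$. When $M'\ge\ell'$, the sum defining $\cG_0$ is at most $e^{\ell^{1/4}}Y$, where $Y=\sum\min(1,e^{\ell(\xi_j-\ell)})$. This is a sum of independent $[0,1]$-valued variables with $\E Y\le1$. So $\E e^Y\le e^2$ and $\P(Y>2\ell^2)\le Cn^{-4}$. Thus $\P(\cG_0^c)\le Cn^{-4}$.

On $\cG_0$ we have $\sum\pi_je^{(r-\ell)(M-\xi_j)}\le\sum e^{\ell(\xi_j-M)}\le e^{\sqrt\ell}$. Concavity of $(1+\ln y)^2$ and the bound $r-\ell\ge\delta r/2$ give
\[
r^2\sum\pi_j(M-\xi_j)^2\le16\ell/\delta^2 .
\]
This bounds both $r^2V$ and $r^2(M-m)^2$. Since also $\ln Z\le rM+\sqrt\ell$, the three bounds on $\cG$ follow.

For \eqref{eq:anti}, condition on the $n-1$ smallest values, which determine $\cG_0$. The conditional density of $M$ is $\varphi(y)\ind\{y>M'\}/\bar\Phi(M')\le C(1+|M'|)$. Moreover $x$ is decreasing in $M$, with $|\partial x/\partial M|=r\max_j\pi_j$. This derivative is always at least $r/n$, and it is at least $re^{-\sqrt\ell}$ on $\cG_0$. So $\cG_0$ contributes at most $C\ell e^{\sqrt\ell}/r$ to $\E_ze^{-|x|/2}$. By Cauchy--Schwarz, $\cG_0^c$ contributes at most $C\ell/(nr)$. For $\cG_0\setminus\cG$, sum over the index of the maximum and integrate that variable given the others. This gives a contribution of at most $4n\varphi((1+\delta)\ell)e^{\sqrt\ell}/r\le\Delta/r$.
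\end{proof}

\subsection{A descent direction}\label{app:descent}

Put $N=k+\ell^2$. We call $z$ \emph{typical} if
\begin{equation}\label{eq:typical}
\big||z|^2-k\big|\le\delta N\qquad\text{and}\qquad\|z\|_s^2\le\sum_{i\le k}s_i+\delta N .
\end{equation}
A typical $z$ has $|z|\le(1-c)\ell$ if the head is narrow, and $|z|^2\ge\ell^2+cN$ if it is wide. We apply Lemma~\ref{lem:deriv} with
\[
h_i^0=\begin{cases}\ind\{\beta_i\le1\}&\text{if }k\le\eta^2\ell^2,\\ \ind\{\beta_i\le4/3\}&\text{if }k>\eta^2\ell^2,\end{cases}
\qquad
h_i=\begin{cases}h_i^0&\text{for a narrow head},\\ \eta^2+(1-\eta-\eta^2)h_i^0&\text{for a wide head}.\end{cases}
\]

\begin{lemma}\label{lem:descent}
For every $z\ne0$, one has $J(z)\ge-Ca\big(de^{\sqrt\ell}(1+|z|)\big)^C$. For typical $z$,
\[
J(z)\ge\begin{cases}a\big(c\min(1,|z-q|^2)-\Delta\big)&\text{for a narrow head},\\ a\,(cW-\Delta)&\text{for a wide head}.\end{cases}
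\]
\end{lemma}

\begin{proof}
Let $\ind_{\rm w}$ equal $1$ for a wide head and $0$ for a narrow one. We have $(1-\beta_i)(h_i^0-\beta_i)\ge(1-\beta_i)^2$ and $|h_i-h_i^0|\le\eta\ind_{\rm w}$. Therefore
\begin{equation}\label{eq:lin}
\min\big\{\ip{z-q}{\bar z-q},\ (z-q)\cdot(\bar z-q)\big\}\ge|z-q|^2-\kappa\eta|z||z-q|\,\ind_{\rm w}.
\end{equation}

\paragraph{Step 1: the linear regime $r\le(1-\delta)\ell$.} Here $a=1$. Differentiate $e=w(G_1-\mu)$ with the tokens held fixed. Since $\dot\mu=\Lambda\dot q$, where $\dot q=\bar z-q$, we get
\[
J=2\,\E_z\Big[w^2\ip{G_1-\mu}{\Lambda\dot q}+pw^2\|G_1-\mu\|_s^2\,(G_1-\mu)\cdot\dot q\Big].
\]
This implies the first assertion. For typical $z$, Lemma~\ref{lem:rem}(1) gives
\[
J\ge2W\ip{z-q}{\bar z-q}+2\,\E_z\big[pw^2\|G_1-q\|_s^2\big]\,(z-q)\cdot(\bar z-q)-\Delta .
\]
The same lemma shows that, with probability at least $1-\Delta$,
\[
\big|x-\tfrac12(|z|^2-|z-q|^2-\ell^2)\big|\le1 .
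\]
For a narrow head, this forces $x\le-c\ell^2$. So $\E_zp\le\Delta$, and \eqref{eq:lin} gives the claim. For a wide head with $|z-q|\le2\kappa\eta|z|$, it forces $x\ge c\ell^2$, so that $W\le\Delta$ and $J\ge-\Delta$. For a wide head with $|z-q|>2\kappa\eta|z|$, the right side of \eqref{eq:lin} is at least $|z-q|^2/2\ge1$, and $J\ge2W-\Delta$.

\paragraph{Step 2: error terms for $r>(1-\delta)\ell$.} From now on $r>(1-\delta)\ell$. Put $b=\ell/r$, so that $a\le b\le(1+2\delta)a$. Let $\mathsf P$ denote a bound of the form $C(d\ell(1+|z|))^C$. Since $m=\xi_1-(x+H)/r$ and $pw^2\le e^{-|x|}$,
\[
pw^2D(1+|\dot x|)\le\mathsf P\,e^{-3|x|/4}.
\]
By Lemma~\ref{lem:ibp}(1) and $-|z|/r\le f\le1$,
\[
|Q_1|+|Q_2|\le\mathsf P\,(1+m^2)/r,\qquad fK\Theta\ge-\mathsf P/r .
\]
Together with \eqref{eq:J} and \eqref{eq:anti}, these bounds prove the first assertion.

Let $z$ be typical from now on, and put $\cB=\cG\cap\{|x|\le\delta\ell^2\}$. The same bounds give
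\begin{equation}\label{eq:err}
\E_z\big[pw^2D(1+|\dot x|)\ind_{\cB^c}\big]+\E_z\big[(|Q_1|+|Q_2|+|m|/r+V/b)\ind_{\cG^c}\big]\le a\Delta .
\end{equation}
If $\xi_1>(1+6\delta)\ell$, the head is wide and $x=r(\xi_1-m)-H>\delta\ell^2$ on $\cG$. Then $\cB$ is empty and $w\le\Delta$ on $\cG$. So $W\le\Delta$ and $J\ge-a\Delta$, as required.

We may therefore assume $\xi_1\le(1+6\delta)\ell$. Put $\tau=\bar\xi/\ell\ge0$, so that $f=1-b\tau\le1$. Since $\bar\xi\le\xi_1\max_ih_i$,
\begin{equation}\label{eq:f}
\tau\le1-c,\ \ f\ge c\quad\text{(narrow)},\qquad\qquad\tau\le1-\eta+6\delta,\ \ f\ge\eta/2\quad\text{(wide)}.
\end{equation}
For a narrow head, $x\le r(\xi_1-m)\le-c\ell^2$ on $\cG$. So $\cB$ is empty and $W\ge1-\Delta$. In both cases it now suffices to prove $J\ge c\,bW-a\Delta$.

\paragraph{Step 3: the self-weight increases.} We show that $\dot x\ge1$ on $\cB$. Only wide heads are concerned. With $\alpha=m/r\in(0,2]$,
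\[
\dot x=\eta^2(|z|^2-m\xi_1)+(1-\eta-\eta^2)\sum_ih_i^0z_i^2(1-\alpha\beta_i)-(x+H).
\]
On $\cB$ we have $|z|^2-m\xi_1\ge c\ell^2$ and $|x+H|\le3\delta\ell^2$. If $\alpha\le3/4$, the sum over $i$ is nonnegative. If $\alpha>3/4$, then $h_i^0(1-\alpha\beta_i)\ge\alpha\beta_i(1-\alpha\beta_i)$ for each $i$. The sum is then at least $\alpha r(\xi_1-m)=\alpha(x+H)\ge-6\delta\ell^2$. In both cases $\dot x\ge(c\eta^2-9\delta)\ell^2\ge1$.

Define
\[
\nu_1=\E_z[w^2(wK+2pS)]\ge0,\qquad\nu_2=\E_z[w^2V]\ge0 .
\]
Since $D\ge S\Theta$ and $0\le f\le1$, \eqref{eq:J} and \eqref{eq:err} give
\begin{equation}\label{eq:main}
J\ge f\Theta\,\nu_1+\E_z[w^2(Q_1+Q_2)\ind_\cG]-a\Delta .
\end{equation}
By \eqref{eq:ibp2} and \eqref{eq:err},
\begin{equation}\label{eq:sum}
\nu_1+\nu_2=\E_z[w^2m/r]\ge(1-2\delta)\,bW-a\Delta .
\end{equation}

\paragraph{Step 4: the case $k\le\eta^2\ell^2$.} Here $|z|\le2\eta\ell$. On $\cG$ we have $\ip{m\omega-z}{\omega}\ge m-\kappa|z|\ge\ell/2$, and hence $Q_2\ge V$. For $\beta_i\le1$ we have $1-\beta_im/r\ge\beta_i(1-m/r)$. So, on $\cG$,
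\[
\ip{z-m\omega}{\bar z}\ge-\kappa(m-r)_+\bar\xi\ge-3\kappa\delta\ell\,\bar\xi .
\]
As $\ip{\omega}{\bar z}\ge0$, it follows that
\[
Q_1\ge\frac{2\bar\xi}r\Big[m\Big(\frac\ell2-3\kappa\delta\ell\Big)-\kappa\Big]\ge0 .
\]
Thus \eqref{eq:main} gives $J\ge c(\nu_1+\nu_2)-a\Delta$, and \eqref{eq:sum} concludes.

\paragraph{Step 5: the case $k>\eta^2\ell^2$.} Put
\[
I_1=2\ip{z-\ell\omega}{\bar z-\bar\xi\omega},\qquad I_2=2f\ip{\ell\omega-z}{\ell\omega}.
\]
Both are $O(N)$. On $\cG$ we have $Q_1=\frac mr(I_1+O(\delta N))$ and $Q_2=\frac Vb(I_2+O(\delta N))$. By \eqref{eq:err}, \eqref{eq:main} and the equality in \eqref{eq:sum},
\begin{equation}\label{eq:two}
J\ge\nu_1\big(I_1+f\Theta-C\delta N\big)+\nu_2\Big(I_1+\frac{I_2-C\delta N}b\Big)-a\Delta .
\end{equation}

\emph{The coefficient of $\nu_1$.} With $y_i=b\beta_i$,
\[
I_1=\sum_is_iz_i^2\cdot2(1-y_i)(h_i-\tau y_i).
\]
If $\beta_i\le4/3$, then $y_i\le4/3+3\delta$ and $\tau-6\delta\le h_i\le1$. Also $0\le1-\tau\le f+2\delta$. Hence
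\[
2(1-y_i)(h_i-\tau y_i)=2\tau(1-y_i)^2+2(1-y_i)(h_i-\tau)\ge-\tfrac23f-O(\delta).
\]
If $\beta_i>4/3$, we claim that $-2\tau y_i(1-y_i)\ge-\frac89f$. Indeed $b\le\frac34y_i$ and $\tau\le1$, so $f\ge\tau(1-\frac34y_i)$. The claim follows from
\[
\tfrac89\big(1-\tfrac34y_i\big)-2y_i(1-y_i)=2\big(y_i-\tfrac23\big)^2\ge0 .
\]
For these indices $h_i=\eta^2\ind_{\rm w}$. Their terms containing $h_i$ contribute in total at least $-2\kappa\eta^2\ell\xi_1\ind_{\rm w}$. Altogether,
\[
I_1\ge-\tfrac89f\|z\|_s^2-C(\delta+\eta^2\ind_{\rm w})N .
\]
Now $\Theta\ge\sum_{i\le k}s_i-\kappa$ and $\sum_{i\le k}s_i\ge k$. With \eqref{eq:typical}, this gives
\[
I_1+f\Theta\ge\tfrac19fk-C(\delta+\eta^2\ind_{\rm w})N .
\]
By \eqref{eq:f}, we have $fk\ge c\eta^2N$ for a narrow head and $fk\ge\eta N/4$ for a wide head. So the coefficient of $\nu_1$ in \eqref{eq:two} is at least $c\eta^2N$.

\emph{Conclusion for $r\ge(1+\delta)\ell$.} Lemma~\ref{lem:rem}(2) and \eqref{eq:err} give $\nu_2/b\le\delta bW+a\Delta$. The second term of \eqref{eq:two} is therefore at least $-C\delta NbW-a\Delta$. By \eqref{eq:sum}, $\nu_1\ge bW/2-a\Delta$. Hence $J\ge(c\eta^2-C\delta)NbW-a\Delta\ge bW-a\Delta$.

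\emph{Conclusion for $r<(1+\delta)\ell$.} Now $b=1+O(\delta)$, and both $\ell\omega$ and $(\bar\xi+f\ell)\omega$ are within $O(\delta\ell)$ of $q$. So the coefficient of $\nu_2$ in \eqref{eq:two} equals
\[
I_1+I_2+O(\delta N)=2\ip{z-q}{\bar z-q}+O(\delta N).
\]
We have $|z-q|^2\ge cN$. For a narrow head this follows from $|z-q|\ge r-|z|$, and for a wide head from $|z-q|^2\ge|z|^2-\xi_1^2$. By \eqref{eq:lin}, the coefficient of $\nu_2$ is at least $cN$. Both coefficients in \eqref{eq:two} thus exceed $2$ for $L$ large, and \eqref{eq:sum} gives $J\ge bW-a\Delta$.
\end{proof}

\end{document}
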